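\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Thresholds for One-Pass and First-Order Solving\\
of SMT Formulas with Gaussian Linear Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous local search for satisfiability modulo linear real arithmetic follows gradients of a smoothed satisfaction probability. Its convergence theory promises a critical point, which need not be a model. We determine when such methods can find a model of an arbitrary Boolean formula whose linear atoms, in $m$ real variables, have independent Gaussian coefficients. Let $e^{-I}$ be the circuit-output probability (COP) of the formula at the origin under unit smoothing. If $I\le(1-\epsilon)m/2$, an annealed gradient algorithm with a COP oracle finds an exact model with high probability, in polynomial time and in one pass over the variables. The constant $1/2$ is optimal in two senses. Just above it, some formulas are unsatisfiable, and for every formula without propositional variables no one-pass method finds a model of unit norm. We also determine the threshold of every formula for methods that seek a unit-norm model using up to nearly $m$ matrix--vector products. Up to a factor $1\pm\epsilon$ and a small tolerance in the atoms, it is the least operator norm of the energy of a drift that steers Brownian motion into the solution set. Logarithmically many products attain it if other computation is free. For long parity constraints on disjoint atoms, these methods fail well inside the satisfiable regime. Throughout, $m$ must be large compared with the logarithm of the other parameters, or with its square for the one-pass lower bound.
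\end{abstract}

\section*{Introduction}

Satisfiability modulo theories (SMT) over linear real arithmetic (LRA) asks whether a Boolean combination of propositional variables and linear inequalities can be made true. Most solvers search the Boolean structure and consult a linear programming routine. Continuous local search (CLS) instead optimizes a smooth relaxation, whose gradients are well suited to parallel hardware. It was developed for propositional formulas in \textsc{FourierSAT} and \textsc{GradSAT}~\cite{fouriersat,gradsat}. Cen, Ebler and Fong~\cite{cef} carried it over to SMT(LRA). Their solver \textsc{FourierSMT} smooths each atom with Gaussian noise, evaluates the resulting circuit-output probability (COP) on an extended binary decision diagram (xBDD), and anneals the noise. It performs well on random constraints of high arity. Their analysis bounds the time to reach a critical point. It leaves open which formulas this approach can solve, and how much better schedules, weights or longer runs could help.

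The closest answers concern perceptron and discrepancy problems. Following work on spin glasses~\cite{subag}, Montanari and Zhou~\cite{mz} and Huang, Sellke and Sun~\cite{hss} describe by stochastic control the empirical distributions of projections that message-passing or Lipschitz algorithms can produce. For signs chosen online, Fiedler, Jackson, Lacker and Niles-Weed~\cite{fjln} find the exact limit of vector balancing, and Jo and Lee~\cite{jolee} find the exact threshold of the asymmetric binary perceptron. Both use the F\"ollmer drift~\cite{follmer}. We take from these works the view of an algorithm as a controlled Brownian motion. Their results are mean-field limits, with one fixed condition applied to each of a proportional number of data points. An SMT formula can couple all its atoms, and its constraints can have growing arity. Arbitrary sets appear in the theorem of Klartag and Regev~\cite{kr} that random subspaces sample large subsets of the sphere, which is not algorithmic.

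In this work, we treat arbitrary Boolean structure over Gaussian atoms. The first result is that annealed gradient ascent gains half a nat of log-probability from each real variable. The second is that no one-pass method with unit-norm output gains more, on any formula. The third extends the analysis to methods that revisit the variables through matrix--vector products, allowing a small tolerance in the atoms. One matrix governs both classes, namely the energy $\int v_tv_t^\top dt$ of a drift that steers Brownian motion into the solution set. A single pass pays its trace, and repeated passes pay its operator norm.

\section*{Results}

\subsection*{Formulas with Gaussian Atoms}

Let $F$ be any Boolean function of $n$ propositional variables $x$ and of $N$ atoms
\[
\alpha_i:\ (Ay)_i\ge\theta_i,\qquad y\in\R^m .
\]
The function $F$ and the offsets $\theta$ are fixed first. The entries of $A\in\R^{N\times m}$ are then drawn independently from $\mathcal N(0,1)$. We write $a_j$ for the $j$th column, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\gamma$ for the standard Gaussian measure. For $z\in\R^N$, let $\delta(z)\in\{\pm1\}^N$ list the truth values of the inequalities $z_i\ge\theta_i$. Then $y$ extends to a model exactly when $Ay$ lies in the \emph{solution set}
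\[
S=\{z:\ F(x,\delta(z))\text{ is true for some }x\}.
\]

For uniform $x$ and $G\sim\gamma$, the COP at $z$ with smoothing variance $s$ is the probability that $F(x,\delta(z+\sqrt s\,G))$ is true. Each atom receives its own noise. This is the quantity that the xBDD traversal of~\cite{cef} computes. It is identified there with the expectation under a Gaussian perturbation of $y$. That identity can fail when the atoms have non-orthogonal normals, and we do not use it. Define
\[
I(F)=-\ln\P\big[F(x,\delta(G))\text{ is true}\big],\qquad
\Lambda=\ln\big(2Nm(2+\|\theta\|_\infty)\big).
\]
If $n=0$, then $I(F)=-\ln\gamma(S)$. If $\theta=0$, then $e^{-I(F)}$ is the fraction of Boolean assignments that satisfy $F$.

A \emph{COP oracle} returns the value and gradient of the multilinear extension $\Pi_F$ of the indicator of $F$, at any point of $[-1,1]^{n+N}$. It takes polynomial time if $F$ is given as an xBDD, or as a conjunction of xBDDs on disjoint sets of atoms and propositional variables~\cite{gradsat,cef}. We count real arithmetic, elementary functions, the error function and Gaussian sampling at unit cost.

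\subsection*{Annealing in One Pass}

A method is \emph{one-pass} if it chooses $y_j$ using only $F$, $\theta$, its own randomness and $a_1,\dots,a_j$. Alg.~\ref{alg} is of this kind. It runs noisy gradient ascent on $\ln u$ at an auxiliary point $X\in\R^N$, where $u$ is the COP with a small margin (see Methods). Each block of variables is used to move $Ay$ toward $X$. This move also creates Gaussian noise in all other directions, and that noise drives the next ascent steps. Hence $Ay$ trails $X$ by essentially the gradients of one block.

\begin{algorithm}[t]
\caption{One-pass annealing (parameters in Methods)}\label{alg}
$X\gets0$, $y\gets0$, $s\gets1$\;
\For{$k=1,\dots,T$}{
 $\Delta\gets\kappa s$, $w\gets X-Ay$, $r\gets\max(1,|w|/\sqrt\Delta)$, $e\gets w/|w|$ (any unit vector if $w=0$)\;
 Read new columns until the numbers $\zeta_j=\ip{e}{a_j}$ of this block satisfy $\sum\zeta_j^2\ge r^2$\;
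 As each is read, set $y_j\gets\sqrt\Delta\,\zeta_j/r$, shrinking the last one so that $\sum y_j^2=\Delta$ on the block\;
 $V\gets\sum y_ja_j$ over the block, and $G\gets(\Id-ee^\top)V/\sqrt\Delta+ge$ with fresh $g\sim\mathcal N(0,1)$\;
 Sample a Brownian bridge of duration $\Delta$ from $0$ to $\sqrt\Delta\,G$\;
 \For{$p$ steps}{
  $h\gets\vartheta s$, $X\gets X+h\nabla\ln u(X,s)+(\text{next bridge increment of duration }h)$, $s\gets s-h$\;
 }
}
Give the next variable the value $\sqrt s$, and leave the others at $0$\;
Fix $x_1,\dots,x_n$ in turn, keeping $\Pi_F(x,\delta(Ay))$ positive (unfixed entries are $0$)\;
\Return $(x,y)$, or \textsc{Unknown} if the columns ran out or no such $x$ exists\;
\end{algorithm}

\begin{theorem}[Guarantee]\label{thm:alg}
For all $\epsilon,\omega\in(0,1)$ there is $C=C(\epsilon,\omega)$ with the following property. If $m\ge C\Lambda$ and
\[
I(F)\le(1-\epsilon)\,m/2,
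\]
then Alg.~\ref{alg} returns a model with $|y|=1$ with probability at least $1-\omega$. It uses at most $Cm\Lambda+n$ COP oracle calls and polynomially many other operations.
\end{theorem}

The proof is in Supplementary Note~1. As an example, take $J$ clauses of length $\ell$ on disjoint atoms with $\theta=0$. Then $I(F)\le J/(2^\ell-1)$. Provided $m\ge C\Lambda$, the algorithm handles $(1-\epsilon)(2^\ell-1)/2$ clauses per real variable. For random propositional $\ell$-SAT, the known algorithms reach order $2^\ell\ln\ell/\ell$ clauses per variable~\cite{co}, and low-degree algorithms cannot exceed that order~\cite{bh}.

\subsection*{Optimality}

From here on, $c$ and $C$ denote positive absolute constants. The bound of Thm.~\ref{thm:alg} is the exact one-pass threshold of each individual formula without propositional variables.

\begin{theorem}[One-pass threshold]\label{thm:online}
Let $n=0$, $\epsilon\in(0,1)$ and $m\ge C\epsilon^{-3}\Lambda^2$. If $I(F)\ge(1+\epsilon)m/2$, then every one-pass method, with unlimited computation, returns a model with $|y|=1$ with probability at most $e^{-c\epsilon^2m}$.
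\end{theorem}

For $n>0$ the theorem applies to $\exists x\,F$. Any other prescribed norm is covered by rescaling $\theta$. Moreover, no algorithm of any kind has a better guarantee in terms of $I(F)/m$.

\begin{proposition}\label{prop:sharp}
For every $\epsilon>0$ there are formulas with $O_\epsilon(m)$ atoms, polynomial-size xBDDs and $I(F)\le(1+\epsilon)m/2$ that have no model $y\in\R^m$, with probability tending to one as $m\to\infty$.
\end{proposition}

Both statements are proved in Supplementary Note~2.

\subsection*{First-Order Methods}

A \emph{first-order method with $q$ products} sees $A$ only through $q$ adaptively chosen products with $A$ or $A^\top$. Its other computations are unrestricted, and no stability is assumed. A gradient step of \textsc{FourierSMT} takes two products, if the row norms in its smoothing are replaced by their typical value $\sqrt m$ and there is no projection onto unit atoms. In this form it is a first-order method for every choice of weights, step sizes, restarts and annealing schedule.

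\begin{definition}
A \emph{control} consists of a Brownian motion $B$ in $\R^N$, in some filtration, and a progressively measurable drift $v$ with $\int_0^1|v_t|^2dt<\infty$. Its \emph{energy} is the matrix $\mathcal E(v)=\int_0^1v_tv_t^\top dt$. For a Borel set $S$, let $\M(S)$ be the infimum of all $K$ for which some control satisfies
\[
\P\Big[B_1+\int_0^1v_t\,dt\in S\ \text{ and }\ \|\mathcal E(v)\|\le K\Big]\ge\frac12 .
\]
\end{definition}

For a tolerance $\eta\in(0,1)$, put $S^\eta=\{z:\dist(z,S)\le\eta\}$ and $\Lambda_\eta=\ln(2Nm/\eta)$.

\begin{theorem}[First-order threshold]\label{thm:fo}
Let $S\subseteq\R^N$ be any Borel set, $\epsilon,\eta\in(0,1)$, and $m\ge C\epsilon^{-3}\Lambda_\eta$.
\begin{enumerate}
\item[(a)] If $\M(S)\le(1-\epsilon)m$, some first-order method with $C\Lambda_\eta/\epsilon$ products finds a unit vector $y$ with $Ay\in S^\eta$ with probability at least $1-C/(\epsilon^2m)$.
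\item[(b)] If $\M(S^\eta)\ge(1+\epsilon)m$, every first-order method with $c\epsilon^2m/\Lambda_\eta$ products finds a unit vector $y$ with $Ay\in S$ with probability at most $e^{-c\epsilon^2m}$.
\end{enumerate}
\end{theorem}

The proof is in Supplementary Note~3. To obtain exact models from (a), apply it to the points of the solution set whose atoms all have margin greater than $\eta$. When $\theta=0$, the unit norm is no restriction. Since $S$ is arbitrary, the theorem also covers nonlinear conditions on the linear forms $Ay$.

One consequence needs no knowledge of $\M$. Suppose that $c\epsilon^2m/\Lambda_\eta$ products reach $S$ with probability above $e^{-c\epsilon^2m}$. Then, with $(1+\epsilon)/(1-\epsilon)$ times as many variables, logarithmically many products reach $S^{2\eta}$ with high probability.

\subsection*{Application to Parity Constraints}

Long parity constraints are part of the random benchmark of~\cite{cef}. When they use disjoint atoms, Alg.~\ref{alg} is within a constant factor of every first-order method covered by Thm.~\ref{thm:fo}, uniformly in the arity.

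\begin{theorem}[Parity]\label{thm:xor}
Let $F$ be a conjunction of $J$ parity constraints on disjoint sets of $\ell\ge C$ atoms, with $n=0$ and $\theta=0$. Let $m\to\infty$ with $\ln(J\ell)=o(m)$, and fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] If $J\le(1-\epsilon)m/(2\ln2)$, Alg.~\ref{alg} finds a model with probability at least $1-\omega$, for any fixed $\omega>0$.
\item[(b)] If $J\ge Cm$, every first-order method with $cm/\ln(J\ell)$ products finds a model with probability at most $e^{-cm}$.
\item[(c)] If $J\le\frac m4\ln\frac\ell4$, a model exists with probability tending to one.
\end{enumerate}
\end{theorem}

The proof is in Supplementary Note~4.

\section*{Discussion}

For Gaussian atoms, one evaluation of the COP, made before the search, tells whether a pass of annealing can find a unit-norm model. Outside a narrow window, the answer depends only on whether $I(F)$ is below or above $m/2$. Revisiting variables replaces the trace of the energy by its operator norm, because the same variables can supply drift in several orthogonal directions. Thm.~\ref{thm:xor} shows that this still falls short of satisfiability by an unbounded factor.

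The results have three limits. First, the coefficients are dense, Gaussian and independent of $F$, so the sparse scheduling and placement instances of~\cite{cef} are not covered. Second, Thm.~\ref{thm:alg} needs the COP of the whole formula, which is hard to compute in general when constraints share atoms. Third, Thm.~\ref{thm:fo}(a) bounds products and does not bound running time. It remains open for which formulas $\M(S)$ can be attained in polynomial time.

\section*{Methods}

\subsection*{Margin and Parameters}

Let $\eta_0=1/(N(2+\|\theta\|_\infty))$. The Gaussian hazard rate at $t$ is at most $|t|+1$. Moving the endpoint $\theta_i$ of a half-line by $\eta_0$ therefore changes its measure by a factor of at most $e^{1/N}$. The level sets of $\delta$ are products of such half-lines, which gives the following.

\begin{lemma}[Margin]\label{lem:margin}
Shrinking or enlarging a level set of $\delta$ by $\eta_0$ in every coordinate changes its Gaussian measure by a factor of at most $e$.
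\end{lemma}

Alg.~\ref{alg} uses
\[
f(z)=\Pi_F(0,\delta(z))\,\mathbf 1\big[|z_i-\theta_i|\ge\eta_0\ \forall i\big],\qquad u(z,s)=\E f(z+\sqrt s\,G).
\]
Thus $u(0,1)\ge e^{-I(F)-1}$. Let $p_i^\pm$ be the probability that the $i$th noisy atom has value $\pm1$ with margin $\eta_0$. Then $u$ equals $\prod_i(p_i^++p_i^-)$ times $\Pi_F$ evaluated at $x=0$ and at the values $(p_i^+-p_i^-)/(p_i^++p_i^-)$. So one oracle call gives $\nabla\ln u$. The parameters are
\[
\kappa=\epsilon/4,\quad T=\big\lceil\kappa^{-1}\ln(10m^2N/\eta_0^2)\big\rceil,\quad p=\lceil m/\omega^2\rceil,\quad(1-\vartheta)^p=1-\kappa .
\]
In particular $\vartheta\le\omega^2/(2m)$. We write $s_k=(1-\kappa)^k$ and $\Delta_k=\kappa s_{k-1}$.

\subsection*{Probabilistic Tools}

We use the following known facts, where $\KL$ is relative entropy.

\smallskip\noindent\textbf{(P1) F\"ollmer process}~\cite{follmer,lehec}. Let $0\le f\le1$, $u(z,s)=\E f(z+\sqrt sG)$ and $u(0,1)=e^{-I'}>0$. Reweight a Brownian motion $X$ by $e^{I'}f(X_1)$. Under the new law, $dX=dB+v\,dt$, where $B$ is a Brownian motion and $v_t=\nabla\ln u(X_t,1-t)$. The drift is a martingale on $[0,1)$, and $\E\int_0^1|v|^2\le2I'$. For $t<1$,
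\[
\ln u(X_t,1-t)=-I'+\int_0^tv\cdot dB+\frac12\int_0^t|v|^2 .
\]

\noindent\textbf{(P2) Entropy and drift}~\cite{follmer,lehec,leonard}. For any control, the law of $B+\int v$ has relative entropy at most $\frac12\E\int|v|^2$ with respect to the law of $B$. Conversely, let $B$ be a Brownian motion under $\P$, and let $\KL(\mathbb Q\|\P)<\infty$. Then there is a drift $v'$ with $\E_{\mathbb Q}\int|v'|^2\le2\KL(\mathbb Q\|\P)$ such that $B-\int v'$ is a Brownian motion under $\mathbb Q$, in the same filtration.

\smallskip\noindent\textbf{(P3) Transport inequality}~\cite{talagrand}. If a random vector $a$ has $\KL(a\|\gamma)<\infty$, its triangular rearrangement $G=G(a)$ has law $\gamma$, and $\E|a-G|^2\le2\KL(a\|\gamma)$.

\smallskip\noindent\textbf{(P4) Gaussian matrices}~\cite{ds}. An $m\times q$ standard Gaussian matrix with $q\le m$ has expected norm at most $\sqrt m+\sqrt q$. Its singular values lie in $\sqrt m\pm(\sqrt q+t)$, and each of the two bounds fails with probability at most $e^{-t^2/2}$.

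\section*{Supplementary Note 1: Annealing}

This note proves Thm.~\ref{thm:alg}. Fix $\epsilon$ and $\omega$. Here $o(\cdot)$ refers to $m/\Lambda\to\infty$, so that $m\to\infty$ and $T=o(m)$. We first study $X$ alone. The discretization estimate follows the martingale argument used for diffusion samplers~\cite{benton}.

\begin{lemma}[Auxiliary path]\label{lem:shadow}
Assume $I(F)\le(1-\epsilon)m/2$, and drive the updates of $X$ by a standard Brownian motion. With probability at least $1-\omega/2-o(1)$,
\[
\sum h\,|\nabla\ln u(X,s)|^2\le(1-\epsilon/2)^2m,
\]
where the sum is over all $pT$ steps, and the final $X$ is within $m\sqrt{s_TN}$ of a point where $f>0$.
\end{lemma}

\begin{proof}
Consider first the process of (P1). It has $2I'\le(1-\epsilon)m+2\le m$. Put $\rho_j=(1-\vartheta)^j$, $h_j=\vartheta\rho_j$, $t_j=1-\rho_j$ and $\nu=pT$. Let $\bar v_t=v_{t_j}$ on $[t_j,t_{j+1})$, and let $b_j=\E|v_{t_j}|^2$. Since $v$ is a martingale, $\E|v_t|^2$ is nondecreasing. Summation by parts gives
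\begin{equation}\label{eq:euler}
\E\int_0^{t_\nu}|v-\bar v|^2\le\sum_{j<\nu}h_j(b_{j+1}-b_j)
\le\frac{\vartheta}{1-\vartheta}\Big(\rho_\nu b_\nu+\sum_{j<\nu}h_jb_j\Big)
\le2\vartheta\,\E\int_0^1|v|^2\le\omega^2 .
\end{equation}
As $u\le1$, (P1) gives $\int_0^{t_\nu}|v|^2\le2I'-2\int_0^{t_\nu}v\cdot dB$. The stochastic integral has variance at most $m$. By Chebyshev's inequality and Eq.~\eqref{eq:euler}, $\int_0^{t_\nu}|\bar v|^2\le(1-\epsilon+o(1))m$ with probability $1-o(1)$. Also $f(X_1)>0$ almost surely, and $\E|X_1-X_{t_\nu}|^2\le2s_T(N+m)$. So both assertions hold for this process with probability $1-o(1)$.

Both assertions depend only on the values at the grid times. Apply (P2) on each step to the drift $v-\bar v$, and use the chain rule. These values have relative entropy at most $\omega^2/2$ with respect to the discretized path. By Pinsker's inequality, the total variation distance is at most $\omega/2$.
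\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Give the algorithm an infinite supply of columns. We show that it uses at most $m$. A subscript $k$ marks the quantities of block $k$.

\emph{Noise.} Each $\zeta_j$ is the component of a new column along a direction chosen earlier. So the $\zeta_j$ are independent standard Gaussians. After block $T$ we continue this sequence with a fixed direction. Given the past and the $\zeta_j$ of a block, the vectors $(\Id-ee^\top)a_j$ are independent standard Gaussians on $e^\perp$, and $\sum y_j^2=\Delta$. Hence $G_k$ is standard Gaussian and independent of the past. The bridges therefore join into a standard Brownian motion, and Lem.~\ref{lem:shadow} applies.

\emph{Lag.} Let $\zeta_{(k)}$ be the last $\zeta_j$ of block $k$. By construction, $\ip{e_k}{V_k}/\sqrt{\Delta_k}$ lies in $[r_k,r_k+\zeta_{(k)}^2]$, and $r_k-|w_k|/\sqrt{\Delta_k}$ lies in $[0,1]$. Therefore
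\[
V_k=w_k+\sqrt{\Delta_k}\,(G_k+\chi_ke_k),\qquad|\chi_k|\le1+\zeta_{(k)}^2+|g_k| .
\]
During the block, $X$ moves by $\sqrt{\Delta_k}(G_k+d_k)$, where $\sqrt{\Delta_k}\,d_k$ is the sum of its gradient steps. Subtracting the two increments gives
\begin{equation}\label{eq:lag}
w_{k+1}=\sqrt{\Delta_k}\,(d_k-\chi_ke_k),\qquad r_{k+1}\le1+(1+\epsilon/4)\big(|d_k|+|\chi_k|\big),
\end{equation}
and $r_1=1$. On the event of Lem.~\ref{lem:shadow}, Cauchy--Schwarz gives $\sum_k|d_k|^2\le(1-\epsilon/2)^2m$.

\emph{Number of columns.} With probability $1-o(1)$,
\[
\sum_{j\le m}\zeta_j^2=(1+o(1))m,\qquad\sum_{j\le m}\zeta_j^8\le106m,\qquad\sum_{k\le T}g_k^2=o(m).
\]
By H\"older's inequality, the sums of $\zeta_j^2$ and of $\zeta_j^4$ over any $T$ indices $j\le m$ are then $o(m)$. Suppose that the first $k-1$ blocks use fewer than $m$ columns. Then $\sum_{i<k}\chi_i^2=o(m)$, and Eq.~\eqref{eq:lag} gives
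\[
\Big(\sum_{i\le k}r_i^2\Big)^{1/2}\le(1-\epsilon/4+o(1))\sqrt m .
\]
Within block $i$, the $\zeta_j^2$ other than the last sum to less than $r_i^2$. If the first $k$ blocks used $m$ or more columns, we would have $\sum_{j\le m}\zeta_j^2\le\sum_{i\le k}r_i^2+o(m)$, a contradiction. By induction, the $T$ blocks use fewer than $m$ columns.

\emph{Output.} The final vector has $|y|^2=\sum_k\Delta_k+s_T=1$, and $Ay=X-w_{T+1}+\sqrt{s_T}\,a$ for a new column $a$. Eq.~\eqref{eq:lag} gives $|w_{T+1}|\le\sqrt{s_Tm}$, and $|a|\le m\sqrt N$ with probability $1-o(1)$. So $Ay$ is within $3m\sqrt{s_TN}<\eta_0$ of a point $z$ with $f(z)>0$. Then $\delta(Ay)=\delta(z)$ and $\Pi_F(0,\delta(Ay))>0$. By multilinearity, each $x_i$ can be fixed with one oracle call so that $\Pi_F$ stays positive. The total number of calls is $pT+n$.
\end{proof}

\section*{Supplementary Note 2: Optimality}

To prove Thm.~\ref{thm:online}, we reverse the construction above. We split the partial sums of any one-pass method into an auxiliary point and a lag. A potential of this pair then rises by at most about $1/2$ per variable.

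\begin{proof}[Proof of Theorem~\ref{thm:online}]
We may fix the randomness of the method. Let $\Omega$ be the event that it succeeds and that all entries of $A$ are at most $\sqrt m$ in absolute value. The second condition fails with probability at most $2Nme^{-m/2}$. Assume $\P(\Omega)=e^{-L}>0$. It suffices to show that $L\ge c\epsilon^2m$. \emph{From now on, the columns have their conditional law given $\Omega$.}

\emph{Rounding.} Let $S^+$ be the enlargement of $S$ by $\eta_0$ in every coordinate. In this proof, $u(z,s)=\gamma\{G:z+\sqrt sG\in S^+\}$. Lem.~\ref{lem:margin} gives $\ln u(0,1)\le1-I(F)$. Let $\tau=\eta_0^2/(32Nm^2)$. Replace $y_j$ by $(1-\tau)y_j$, rounded toward zero to a multiple of $\tau$. Each $y_j$ now takes at most $3/\tau$ values. Each coordinate of $Ay$ has moved by at most $2\tau m^{3/2}\le\eta_0/2$, and $\tau\le1-|y|^2\le4\tau\sqrt m$. Since $\gamma\{|G|^2\le2N\}\ge1/2$,
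\begin{equation}\label{eq:end}
u(Ay,1-|y|^2)\ge1/2 .
\end{equation}

\emph{Potential.} Put $\kappa=\epsilon/8$. After $j$ steps, let $s=1-\sum_{i\le j}y_i^2$. We maintain a decomposition $\sum_{i\le j}y_ia_i=X+w$, starting from $X=w=0$, and set
\[
\Psi=\ln u(X,s)+\frac{|w|^2}{2\kappa s}.
\]
A Gaussian change of variables and Cauchy--Schwarz give $u(X+w,s)^2\le u(X,s)e^{|w|^2/s}$. With Eq.~\eqref{eq:end}, this yields
\begin{equation}\label{eq:total}
\Psi_m-\Psi_0\ge I(F)-1-2\ln2 .
\end{equation}

\emph{One step.} Condition on $a_1,\dots,a_{j-1}$ and on $y_j$. Let $K_j$ be the relative entropy of the conditional law of $a_j$ with respect to $\gamma$, and let $\mu$ be its mean. By (P3), $|\mu|^2\le2K_j$. If $y_j=0$, nothing changes. Otherwise we may assume $y_j>0$, by changing the signs of both $y_j$ and $a_j$. With $X,w,s$ taken before the step, put
\[
\lambda=\frac{y_j^2}{\kappa s},\qquad W=\frac{w}{\sqrt{\kappa s}},\qquad s'=s(1-\kappa\lambda).
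\]
Let $e_j$ be a unit vector parallel to $w$, chosen from the past. For any random vector $V$, the Gibbs variational inequality and the semigroup property of $u$ give
\begin{equation}\label{eq:gibbs}
\E\ln u(X+y_jV,s')\le\ln u(X,s)+\KL(V\|\gamma).
\end{equation}

Suppose that $\lambda\le\kappa$. Write $a_j=G+D$ as in (P3), so that $\E D=\mu$ and $\E|D|^2\le2K_j$. Update
\[
X'=X+y_jG+\lambda w,\qquad w'=(1-\lambda)w+y_jD .
\]
By Eq.~\eqref{eq:gibbs}, the first term of $\Psi$ rises in expectation by at most $\lambda|W|^2/2$. The second term becomes $|(1-\lambda)W+\sqrt\lambda D|^2/(2(1-\kappa\lambda))$. Since $(1-\lambda)^2/(1-\kappa\lambda)\le1-2(1-\kappa)\lambda$, the expected increase of $\Psi$ is at most
\[
-\frac{1-2\kappa}2\lambda|W|^2+\sqrt\lambda\,|\ip W\mu|+2\lambda K_j
\le\frac{\ip{e_j}\mu^2}{2(1-2\kappa)}+2\lambda K_j .
\]

Suppose instead that $\lambda>\kappa$. With $\beta=\min(\lambda/2,1)$, update
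\[
X'=X+y_ja_j+\beta w,\qquad w'=(1-\beta)w .
\]
The shift $b=\beta w/y_j$ has $|b|^2\le\beta|W|^2/2$. Hence
\[
\KL(a_j+b\,\|\,\gamma)=K_j+\ip b\mu+|b|^2/2\le2K_j+\beta|W|^2/2 .
\]
The second term of $\Psi$ falls by at least $\beta|W|^2/2$, because either $\beta=1$ or $\kappa\lambda\le\beta$. So the expected increase is at most $2K_j$.

Let $c_j=\lambda$ in the first case and $c_j=1$ in the second. By Jensen's inequality,
\begin{equation}\label{eq:sum}
\E(\Psi_m-\Psi_0)\le\frac{1}{2(1-2\kappa)}\sum_j\E\ip{e_j}{a_j}^2+2\,\E\sum_jc_jK_j .
\end{equation}
The factors $1-\kappa\lambda$ have product at least $\tau$, and $c_j\le\lambda/\kappa$. Therefore $\sum_jc_j\le\kappa^{-2}\ln(1/\tau)$.

\emph{Entropy bounds.} Let $\varphi_j$ be the density of $a_j$ with respect to $\gamma$ given only the earlier columns, and let $L_j=\int\varphi_j\ln\varphi_j\,d\gamma$. The chain rule gives $\sum_j\E L_j=L$. By (P3),
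\[
\E\ip{e_j}{a_j}^2\le\E\big(1+\sqrt{2L_j}\big)^2\le1+\kappa+4\kappa^{-1}\E L_j .
\]
Let $\pi_j$ be the conditional probability, given the earlier columns, of the value that $y_j$ takes. Then $K_j$ is $\ln(1/\pi_j)$ plus the conditional mean of $\ln\varphi_j(a_j)$. Since $\varphi\ln\varphi-\varphi+1\ge0$ and $0\le c_j\le1$, we have $\E[c_j\ln\varphi_j(a_j)]\le\E L_j+\E c_j$. Also
\[
\E\max_j\ln(1/\pi_j)\le\ln\sum_j\E(1/\pi_j)\le\ln(3m/\tau).
\]
Thus $\E\sum_jc_jK_j\le L+C\kappa^{-2}\Lambda^2$. Eqs.~\eqref{eq:total} and~\eqref{eq:sum} now give
\[
I(F)\le(1+\epsilon/2)\frac m2+\frac{CL}{\epsilon}+\frac{C\Lambda^2}{\epsilon^2}.
\]
Under the hypotheses of the theorem, this forces $L\ge c\epsilon^2m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $\Phi$ be the Gaussian distribution function. Fix $\beta>0$ small and $t$ large. The formula has two constraints on disjoint atoms. The first requires $(Ay)_i\ge t$ for each of $N_1=\lceil(1+\beta)^4m/t^2\rceil$ atoms. The second takes $N_2$ atoms $(Ay)_i\ge1$, and allows at most a fraction $\Phi(-1/(1+\beta/2))$ of them to be true. A counter gives an xBDD of polynomial size.

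Take $N_2$ to be a large constant multiple of $m$. By the uniform law of large numbers for halfspaces~\cite[Ch.~8]{vershynin}, with probability tending to one the second constraint fails for all $y$ with $|y|\ge1+\beta$. With probability tending to one, the sum of the first $N_1$ rows has norm at most $(1+\beta)\sqrt{N_1m}$. For $|y|<1+\beta$, the first $N_1$ coordinates of $Ay$ then sum to less than $N_1t$, and the first constraint fails.

The second constraint holds at $G\sim\gamma$ with probability tending to one. Hence $I(F)=-N_1\ln\Phi(-t)+o(1)$. Since $-\ln\Phi(-t)\sim t^2/2$, this is at most $(1+\epsilon)m/2$ for suitable $\beta$ and $t$ and all large $m$.
\end{proof}

\section*{Supplementary Note 3: First-Order Methods}

This note proves Thm.~\ref{thm:fo}. Adding unconstrained coordinates does not change $\M$, and a method can simulate the corresponding rows. We therefore assume $N\ge m$. Throughout, $t=\epsilon\sqrt m/100$.

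\begin{lemma}[Amplification]\label{lem:boost}
Suppose that a control ends in $S$ with $\|\mathcal E\|\le K$ with probability at least $e^{-L}$. For each $b>0$, some control ends in $S$ with $\|\mathcal E\|^{1/2}\le\sqrt K+b$ with probability at least $1-2L/b^2$. In particular, $\sqrt{\M(S)}\le\sqrt K+2\sqrt L$.
\end{lemma}

\begin{proof}
Condition on the event of success. By (P2), $B=B'+\int v'$ under the new law, where $B'$ is a Brownian motion and $\E\int|v'|^2\le2L$. The control $(B',v+v')$ ends in $S$ almost surely. The quantity $\|\mathcal E(v)\|^{1/2}=\sup_{|e|=1}(\int\ip ev^2)^{1/2}$ is a norm in $v$, and it is at most $(\int|v|^2)^{1/2}$. Markov's inequality completes the proof.
\end{proof}

Consider a procedure with $q\le m$ rounds. In round $k$ it chooses $u_k$ and learns $A^\top u_k$. It then chooses $y_k$ and learns $Ay_k$. In this note $u_1,\dots,u_q\in\R^N$ and $y_1,\dots,y_q\in\R^m$ are orthonormal vectors. Let $P_k$ and $Q_k$ project onto the spans of the first $k$ vectors of the two sequences. With fresh standard Gaussian vectors $\xi_k'$ and $\xi_k$, define
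\[
h_k=(\Id-Q_{k-1})A^\top u_k+Q_{k-1}\xi_k',\qquad G_k=(\Id-P_k)Ay_k+P_k\xi_k .
\]
The procedure may use these vectors once they are formed. Let $U,Y,H,G$ be the matrices with columns $u_k,y_k,h_k,G_k$. Write $H^\top Y=R+R'$, where $R$ is upper triangular and $R'$ is strictly lower triangular. Let $Z$ be the upper triangular matrix with $Z_{ik}=\ip{u_i}{\xi_k}$ for $i\le k$. For $i\le k$ we have $R_{ik}=\ip{u_i}{Ay_k}$, so
\begin{equation}\label{eq:normal}
AY=G+UR-UZ .
\end{equation}
The next lemma is the usual Gaussian conditioning argument~\cite{bolthausen,ser}.

\begin{lemma}[Normal form]\label{lem:normal}
Each of $h_1,G_1,h_2,G_2,\dots$ is standard Gaussian and independent of everything revealed before the product that defines it. If $q\le t^2$, then with probability at least $1-5e^{-t^2/2}$ the singular values of $H$ lie in $\sqrt m\pm2t$, and
\[
\|R'\|\le3t,\qquad\|Z\|\le3t,\qquad\|A\|\le3\sqrt N .
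\]
\end{lemma}

\begin{proof}
Let $P$ and $Q$ be the current projections. We claim that, given the history, $(\Id-P)A(\Id-Q)$ is a standard Gaussian map between the complementary subspaces. A new product reveals one row or column of this map, together with quantities already known, and the rest of the map is independent of it. The claim and the first assertion follow by induction.

Each row of $R'$, and each column of $Z$, lists the components of a new Gaussian vector along earlier orthonormal vectors. So these matrices have independent standard Gaussian entries in their triangles. Each is a conditional expectation of a full Gaussian matrix, and thus has expected norm at most $2\sqrt q$. Now apply Gaussian concentration and (P4).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fo}(a)]
By Lem.~\ref{lem:boost}, some control ends in $S$ with $\|\mathcal E\|^{1/2}\le(1-\epsilon/2)\sqrt m+t$ with probability at least $1-2/t^2$. Let $\kappa=\epsilon/4$, $s_k=(1-\kappa)^k$ and $\Delta_k=\kappa s_{k-1}$. Take $q=\lceil\kappa^{-1}\ln(49N/\eta^2)\rceil$, which is at most $t^2$.

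Let $\sqrt{\Delta_k}\,\Gamma_k$ and $\sqrt{\Delta_k}\,d_k$ be the increments of $B$ and of $\int v$ on $[1-s_{k-1},1-s_k]$. Cauchy--Schwarz gives $\sum_kd_kd_k^\top\preceq\mathcal E$. It also bounds the drift after time $1-s_q$ by $\sqrt{s_q\|\mathcal E\|}$. So, with probability at least $1-C/t^2$,
\begin{equation}\label{eq:good}
\|[d_1,\dots,d_q]\|\le(1-\epsilon/2)\sqrt m+t,\qquad
\dist\Big(\sum_k\sqrt{\Delta_k}(\Gamma_k+d_k),S\Big)\le3\sqrt{s_qN}.
\end{equation}

The method starts with $w_1=0$. In round $k$ it chooses $u_k$ so that $w_k\in\mathrm{span}(u_1,\dots,u_k)$. It then chooses a unit vector $y_k$, orthogonal to the earlier ones, with
\begin{equation}\label{eq:solve}
\ip{h_i}{y_k}=\ip{u_i}{w_k}\qquad(i\le k).
\end{equation}
If there is none, it takes any unit vector orthogonal to the earlier ones. It sets $\Gamma_k=G_k$ and samples $d_k$ from its conditional law under the control, given $\Gamma_1,d_1,\dots,\Gamma_k$. Finally it puts
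\[
w_{k+1}=(d_k+P_k\xi_k)/\sqrt{1-\kappa}.
\]
By Lem.~\ref{lem:normal}, the sequence $(\Gamma_k,d_k)$ has the same law as under the control.

Assume Eq.~\eqref{eq:good} and the bounds of Lem.~\ref{lem:normal}. Then
\[
\|[w_1,\dots,w_{q+1}]\|\le(1+\epsilon/4)\big((1-\epsilon/2)\sqrt m+4t\big)\le\sqrt m-20t .
\]
We show by induction that Eq.~\eqref{eq:solve} is solvable. Let $r\in\R^k$ be its right-hand side, and let $H_k,U_k,Y_k$ denote the first $k$ columns. By the induction hypothesis, $[H_k^\top Y_{k-1},\,r]$ equals $U_k^\top[w_1,\dots,w_k]$ plus the leading $k\times k$ block of $R'$. Its norm is at most $\sqrt m-17t$, which is below the least singular value of $H_k$. Hence
\[
rr^\top\prec H_k^\top(\Id-Q_{k-1})H_k .
\]
So Eq.~\eqref{eq:solve} has a solution of norm less than one in the range of $(\Id-Q_{k-1})H_k$. Since $m>2q$, we can add a vector orthogonal to the columns of $H_k$ and $Y_{k-1}$ to make the norm one.

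Eq.~\eqref{eq:normal} now reads $Ay_k=\Gamma_k+w_k-P_k\xi_k$. For $y=\sum_k\sqrt{\Delta_k}\,y_k$, the sum telescopes:
\[
Ay=\sum_k\sqrt{\Delta_k}(\Gamma_k+d_k)-\sqrt{\Delta_{q+1}}\,w_{q+1}.
\]
The last term has norm at most $\sqrt{s_qN}$. Since $|y|^2=1-s_q$, normalizing $y$ moves $Ay$ by at most $3s_q\sqrt N$. The result is within $7\sqrt{s_qN}\le\eta$ of $S$, and $2q$ products were used.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fo}(b)]
Orthogonalize the queries, insert arbitrary ones to make them alternate, and add a round for the output. The method then has the form above with $q\le2c\epsilon^2m/\Lambda_\eta\le t^2$ rounds. It ignores the vectors $\xi_k$ and $\xi_k'$, and its output lies in the span of the $y_k$.

Let $\Omega$ be the event that it succeeds, $\|R\|\le\sqrt m+5t$ and $\|A\|\le3\sqrt N$. Since $R=H^\top Y-R'$, Lem.~\ref{lem:normal} bounds the success probability by $\P(\Omega)+5e^{-t^2/2}$. Assume $\P(\Omega)>0$.

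Take an $\eta/(6\sqrt N)$-net of the unit sphere of $\R^q$, of size at most $e^{Cq\Lambda_\eta}$, whose points have no zero coordinate. For some fixed point $b$ of the net, with probability at least $\P(\Omega)e^{-Cq\Lambda_\eta}$,
\[
AYb\in S^{\eta/2}\quad\text{and}\quad\|R\|\le\sqrt m+5t .
\]
This event depends only on $A$ and the randomness of the method. Given these, $Zb$ has independent centered Gaussian coordinates of variance at most one. So $|Zb|\le\eta/2$ with conditional probability at least $(\eta/(4\sqrt q))^q$. When this also holds, Eq.~\eqref{eq:normal} gives $(G+UR)b\in S^\eta$.

Divide $[0,1]$ into consecutive intervals of lengths $b_k^2$. Let $B$ have increment $b_kG_k$ on the $k$th interval, interpolated by an independent Brownian bridge. At the start of that interval, add to the filtration everything revealed up to the choice of $y_k$. By Lem.~\ref{lem:normal}, $B$ is a Brownian motion in this filtration. The $k$th column of $UR$ is known at that time, and we take this column divided by $b_k$ as the drift. The resulting control ends at $(G+UR)b$ and has energy $URR^\top U^\top$. Lem.~\ref{lem:boost} gives
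\[
(1+\epsilon/3)\sqrt m\le\sqrt{\M(S^\eta)}\le\sqrt m+5t+2\sqrt{\ln(1/\P(\Omega))+Cq\Lambda_\eta}.
\]
If $c$ is small enough, $\ln(1/\P(\Omega))\ge\epsilon^2m/100$. The claim follows.
\end{proof}

\section*{Supplementary Note 4: Parity}

This note proves Thm.~\ref{thm:xor}. Call a point of $\R^\ell$ \emph{odd} if it violates the parity constraint in question. A control with $\|\mathcal E\|\ll J$ has little influence on a typical constraint at any one scale. We show that its influence on the parity does not accumulate over scales.

\begin{lemma}\label{lem:xor}
There are absolute constants $\ell_0,c_0>0$ such that, for $\ell\ge\ell_0$, $J\ge1/c_0$ and $\eta=c_0/\ell$, the solution set of Thm.~\ref{thm:xor} has $\M(S^\eta)\ge c_0J$.
\end{lemma}

\begin{proof}
We choose $\ell_0$ large, then $\lambda\le1/2$ small, and then $c_0$ small. Suppose that $\M(S^\eta)<c_0J$. By Lem.~\ref{lem:boost} with $b=12$, some control ends in $S^\eta$ with $\|\mathcal E\|\le K=169c_0J$ with probability at least $0.99$. Stop the drift when the norm of its accumulated energy would exceed $K$. Its integral over any interval of length $h$ then has norm at most $\sqrt{Kh}$.

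Partition time at the points $1-2^{-j}$. Remove the drift from each interval and spread its integral uniformly over the next one. The endpoint is unchanged, and now $|v_t|^2\le4K/(1-t)$. Restrict to the coordinates of an independent, uniformly chosen constraint. We obtain $X=B+\int v$ in $\R^\ell$ with
\[
\E|v_t|^2\le\beta^2/(1-t),\qquad\beta^2=676c_0,
\]
and $X_1$ is within $\eta$ of a point that is not odd with probability at least $0.99$. Put $\sigma=\ell_0/\ell$, $t_1=1-\sigma^2$ and $t_2=1-\lambda^2\sigma^2$.

\emph{Before $t_1$.} For $a\in\{1/2,2\}$, let $r=t_1-t+a\sigma^2$ and
\[
D^a_t=\sum_{i=1}^\ell\sqrt{a\sigma^2/r}\;e^{-X_{t,i}^2/(2r)} .
\]
Then $D_0^a\in[\ell_0/\sqrt2,\sqrt2\,\ell_0]$. The heat equation gives $dD^a=\nabla D^a\cdot(dB+v\,dt)$, and direct differentiation gives $|\nabla D^a|^2\le2\sigma r^{-3/2}D^a$. Stop at time $t_1$, or earlier if $D^a$ leaves $(D_0^a/2,2D_0^a)$. Since $1-t\ge r/2$, the expected absolute change of $D^a$ is at most
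\[
C\Big(\ell_0\int_{\sigma^2/2}^\infty\sigma r^{-3/2}dr\Big)^{1/2}
+C\beta\sqrt{\ell_0\sigma}\int_{\sigma^2/2}^\infty r^{-5/4}dr\le C\sqrt{\ell_0}.
\]
For large $\ell_0$, Markov's inequality shows that with probability at least $0.99$,
\begin{equation}\label{eq:bumps}
\sum_ie^{-X_{t_1,i}^2/\sigma^2}\ge\ell_0/4,\qquad\sum_ie^{-X_{t_1,i}^2/(4\sigma^2)}\le3\ell_0 .
\end{equation}

\emph{After $t_1$, without drift.} Let $X'$ agree with $X$ until $t_1$ and follow $B$ afterwards. Condition on a value of $X_{t_1}$ satisfying Eq.~\eqref{eq:bumps}. The product of the signs of $X'_1$ has mean $\prod_i\mathrm{erf}(X_{t_1,i}/(\sqrt2\sigma))$. Since $\mathrm{erf}(x)^2\le1-e^{-2x^2}$, this is at most $e^{-\ell_0/8}$ in absolute value. So $X_1'$ is odd with probability at least $0.49$.

Let $\Xi=B_1-B_{t_2}$ and $b_i=|\Xi_i|+2\lambda\sigma$. Bounding the density of $X'_{t_2,i}$ on $[-b_i,b_i]$ gives
\[
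\P\big[|X'_{t_2,i}|\le b_i\big]\le e^{-X_{t_1,i}^2/(4\sigma^2)}\,\E\Big[\frac{b_i}\sigma e^{b_i^2/(2\sigma^2)}\Big]\le C\lambda\,e^{-X_{t_1,i}^2/(4\sigma^2)} .
\]
For small $\lambda$ these probabilities sum to at most $0.01$. Removing the conditioning, with probability at least $0.4$ the point $X'_{t_2}$ is odd and $|X'_{t_2,i}|>b_i$ for all $i$.

\emph{After $t_1$, with drift.} By (P2), the law of $X_{t_2}$ has relative entropy at most $\beta^2\ln(1/\lambda)$ with respect to that of $X'_{t_2}$. Both points are independent of $\Xi$. For small $c_0$, Pinsker's inequality shows that the event above holds for $X_{t_2}$ with probability at least $0.39$. Also $\E|\int_{t_2}^1v|\le2\beta\lambda\sigma$. Hence, with probability at least $0.3$, the point $X_1$ is odd and all its coordinates exceed $\lambda\sigma\ge\eta$ in absolute value. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:xor}]
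Part (a) is Thm.~\ref{thm:alg} with $I(F)=J\ln2$. Part (b) follows from Lem.~\ref{lem:xor} and Thm.~\ref{thm:fo}(b) with $\epsilon=1/2$, since a nonzero model can be normalized. The vector $y=0$ lies on every hyperplane and is not counted as a model in this theorem. If the all-true assignment satisfies $F$, part (b) concerns nonzero models only.

For (c), let $\mathcal Z$ be the fraction of the unit sphere that consists of models. Let $\rho$ be the inner product of two independent uniform unit vectors. The signs of one atom at these two vectors have correlation $\frac2\pi\arcsin\rho$, which is at most $|\rho|$ in absolute value. Hence
\[
\frac{\E\mathcal Z^2}{(\E\mathcal Z)^2}=\E\Big(1+\big(\tfrac2\pi\arcsin\rho\big)^\ell\Big)^J\le\E\,e^{J|\rho|^\ell}.
\]
Since $\sum_{2\le j\le\ell/2}1/j\ge\ln(\ell/4)$, the hypothesis gives
\[
J|\rho|^\ell\le\frac m4\sum_{j\ge2}\frac{\rho^{2j}}j=\frac m4\big(-\ln(1-\rho^2)-\rho^2\big).
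\]
The variable $\rho^2$ has law $\mathrm{Beta}(\frac12,\frac{m-1}2)$, so the right-hand side tends to zero in probability. Its exponential is at most $(1-\rho^2)^{-m/4}$, whose moment of order $3/2$ tends to $2$. By uniform integrability, $\E\mathcal Z^2/(\E\mathcal Z)^2\to1$. Thus $\P[\mathcal Z>0]\to1$.
\end{proof}

\end{document}
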